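Claude

*Autonomous unpublished manuscript*

Letter

# Convergence of a Multi-Timescale Generalized-Nash-Equilibrium Seeking System: Counterexamples and a Short Proof of a Corrected Theorem

Dear Editor,

This letter concerns the main theorem of Huang, Liu, Kou, and Gui [1, Theorem 2], which asserts that a multi-timescale multi-agent system (MAS) converges to a critical point of a nonconvex game. **That theorem cannot be proved at its stated strength: it fails for quadratic two-player games.** After giving counterexamples, this letter proves a corrected theorem by a short argument. The correction assumes a constraint qualification and a merit function. It applies to compact sets of initial states in the region where these hold, with nonnegative inequality multipliers and sufficiently small timescale ratios.

The MAS in [1] seeks a generalized Nash equilibrium (GNE) by combining the consensus estimator of [2] with the two-timescale form of sequential quadratic programming (SQP) in [3]. Its analysis imports estimates from [2]–[4] for a Lyapunov function built on Fukushima's gap function [5]. A related system, in which fast dynamics solve a quadratic subproblem, is analyzed in [6] for monotone variational inequalities with polyhedral constraints. In general games, gradient play can avoid Nash equilibria that are saddles of the dynamics [7], and the second counterexample below uses that mechanism. I know of no earlier correction of [1].

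The contributions are as follows. 1) Explicit periodic and divergent solutions refute the published claim. 2) Under the added hypotheses, convergence follows from a single differential inequality that controls all the fast layers. No lemma of [1]–[4] is assumed. The gap-function computation for a fixed subproblem comes from [4], [5] and is reproduced in full. Adding a slow and a fast Lyapunov function is the method of Saberi and Khalil [8].

**Notations:** $\|\cdot\|$ is the Euclidean or induced norm, $\operatorname{col}$ stacks vectors, $\otimes$ is the Kronecker product, and $(\cdot)^+$ is the componentwise positive part. The projection $P$ onto a closed convex set $K$ is nonexpansive and satisfies

$$(u-Pu)^T(v-Pu)\le0\quad(v\in K),\qquad \nabla\tfrac12\operatorname{dist}(u,K)^2=u-Pu. \tag{1}$$

**Graph theory fundamentals:** The $N\ge2$ players communicate over an undirected graph with weights $a_{ij}\ge0$ and Laplacian $L$. Put $Q=L\otimes I_N+\operatorname{diag}(a_{11},a_{12},\dots,a_{NN})$. For $e=\operatorname{col}[e_1,\dots,e_N]$ with $e_i\in\mathbb R^N$,

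$$e^TQe=\tfrac12\sum_{i,j}a_{ij}\|e_i-e_j\|^2+\sum_{i,j}a_{ij}e_{ij}^2 .$$

On a connected graph this vanishes only at $e=0$, so the least eigenvalue $q$ of $Q$ is positive.

**Problem statement:** Player $i$ minimizes $f_i(x)$ over $x_i\in\mathbb R$ subject to $g_i(x)\le0$ and $h_i(x)=0$. As in the example of [1], some constraints may be absent. The hypotheses of [1] are the following.

*Assumption 1:* The functions are smooth and the constraint sets are nonempty.

*Assumption 2:* The graph is connected.

*Assumption 3:* A GNE exists.

Write $\nabla f=\operatorname{col}[\partial_1f_1,\dots,\partial_Nf_N]$, and let $\nabla g,\nabla h$ be the Jacobians of the stacked constraints.

*Definition 1:* A critical point is a triple $(x,\lambda,\mu)$ satisfying the Karush–Kuhn–Tucker (KKT) conditions

$$\nabla f+\nabla g^T\lambda+\nabla h^T\mu=0,\quad \lambda\ge0,\quad g\le0,\quad \lambda^Tg=0,\quad h=0. \tag{2}$$

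Player $i$ holds an estimate $y_i\in\mathbb R^N$ of $x$, and $y=\operatorname{col}[y_1,\dots,y_N]$. Let $F(y)$, $G(y)$, $H(y)$, $B_g(y)$, $B_h(y)$ denote $\nabla f$, $g$, $h$, $\nabla g$, $\nabla h$ with player $i$'s rows evaluated at $y_i$. Let $B$ stack $B_g$ and $B_h$. For a positive diagonal matrix $M$, the SQP subproblem is

$$\min_z\ \tfrac12z^TMz+F(y)^Tz\quad\text{s.t.}\quad G(y)+B_g(y)z\le0,\quad H(y)+B_h(y)z=0. \tag{3}$$

The corrected theorem uses two hypotheses that are not in [1]. Fix a bounded open set $\Omega\subset\mathbb R^N$ and $R>0$, neither necessarily small, and put

$$Y=\{1_N\otimes x+e:\ x\in\overline\Omega,\ \|e\|\le R\}.$$

*Assumption 4:* For each $y\in Y$, problem (3) is feasible, and the rows of $B(y)$ active at its minimizer, equalities included, are linearly independent.

Problem (3) then has a unique KKT triple $w^*(y)=\operatorname{col}[z^*,\lambda^*,\mu^*]$. Robinson's sensitivity theorem [9] states that a KKT triple of a smoothly parametrized program is locally a unique Lipschitz function of the parameter, provided the active gradients are independent and the strong second-order sufficient condition holds. The latter condition holds here because $M$ is positive definite. Hence $w^*$ is Lipschitz on the compact set $Y$. Let

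$$d(x)=z^*(1_N\otimes x)$$

be the exact SQP direction.

*Assumption 5:* There are $l>0$ and a $C^1$ function $W$ near $\overline\Omega$, negative on $\Omega$ and zero on $\partial\Omega$, such that

$$\nabla W^Td\le-\|d\|^2,\qquad \|\nabla W\|\le l\|d\|\qquad\text{on }\overline\Omega. \tag{4}$$

This assumption involves neither the graph nor the time constants. Corollary 1 and the final example verify Assumptions 4 and 5 in two settings.

**Main results:** The MAS of [1] has time constants $\epsilon_1,\epsilon_2,\epsilon_3$. Measure time in units of $\epsilon_1$, and put $a=\epsilon_2/\epsilon_1$ and $b=\epsilon_3/\epsilon_1$. Write $\nu=\operatorname{col}[\lambda,\mu]$, $w=\operatorname{col}[z,\nu]$, and $e=y-1_N\otimes x$. Let $P$ project onto $K=\{w:\lambda\ge0\}$, and define

$$T=\begin{pmatrix}M&B^T\\-B&0\end{pmatrix},\qquad \Phi(y,w)=Tw+\operatorname{col}[F,-G,-H],\qquad r(y,w)=P(w-\Phi)-w .$$

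In this notation, system (5) of [1] is

$$\dot x=z,\qquad a\dot w=r(y,w),\qquad b\dot y=-Qe. \tag{5}$$

Its right-hand side is locally Lipschitz. The condition $w\in K$ is preserved because $a\dot\lambda\ge-\lambda$.

The equation $r=0$ is the KKT system of (3). The equilibria of (5) are therefore exactly the states with $z=0$, $e=0$, and $(x,\lambda,\mu)$ a critical point.

Theorem 2 of [1] claims convergence to an equilibrium under Assumptions 1–3 alone, provided

$$a\le\frac{4\delta_{\min}(M)}{4(l_1+l_2)+N},\qquad b\le\frac4N. \tag{6}$$

Here $\delta_{\min}$ is the least eigenvalue. The constants $l_1,l_2$ are asserted to satisfy

$$\|x-\bar x\|\le l_1\|z\|,\qquad \|\nabla_xV_1\|\le l_2\|z\| \tag{7}$$

on a ball about the equilibrium $(\bar x,\bar w)$, where $V_1=-\Phi^Tr-\frac12\|r\|^2+\frac12\|w-\bar w\|^2$ is evaluated at $y=1_N\otimes x$.

No such $l_1$ exists, since the ball contains points with $z=0$ and $x\ne\bar x$. To give the claim content, one could require (7) only along the solution, or assign other values to $l_1,l_2$. The next theorem refutes both versions.

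*Theorem 1:* Let $N=2$, $M=I_2$, $a_{12}=a_{21}=1$, and $a_{11}=a_{22}=0$. Each of the following occurs in an unconstrained quadratic game that satisfies Assumptions 1–3 and has $x=0$ as its only Nash equilibrium and only critical point.

1. For any $a,b\in(0,1/10]$, there is a strongly monotone game for which (5) has nonconstant periodic solutions arbitrarily near the equilibrium. With $l_1=1$ and $l_2=3$, condition (6) holds strictly and (7) holds along these solutions.
2. There is one game for which, for all $a,b>0$, (5) has unbounded solutions starting arbitrarily near the equilibrium.

*Proof:* Take $f_i=\frac\alpha2x_i^2+\beta_ix_1x_2$ with $\alpha>0$, so that

$$\nabla f=Ax,\qquad A=\begin{pmatrix}\alpha&\beta_1\\\beta_2&\alpha\end{pmatrix}.$$

If constraints are wanted, take $g_i\equiv-1$, $h_i\equiv0$, and $\lambda=\mu=0$. Each cost is strictly convex in its owner's action. Nash equilibria and critical points are thus the solutions of $Ax=0$, and $A$ is invertible in both cases below.

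For $i\ne j$, the estimator equations are

$$b\dot y_{jj}=y_{ij}-y_{jj},\qquad b\dot y_{ij}=y_{jj}-2y_{ij}+x_j .$$

Suppose $Av=(\alpha+\gamma)v$ and $\Delta=1+3bs+b^2s^2\neq0$. Substitution shows that

$$x=\exp(st)v,\qquad z=sx,\qquad y_{jj}=x_j/\Delta,\qquad y_{ij}=(1+bs)x_j/\Delta$$

is a complex solution of the linear system (5) whenever

$$s(1+as)(1+3bs+b^2s^2)+\alpha+\gamma(1+bs)=0. \tag{8}$$

For part 1, choose

$$\alpha=a+2b+2ab^2+b^3,\qquad \beta_1=-\beta_2=\beta=1-b^2-3ab .$$

The game is strongly monotone because $A+A^T=2\alpha I_2$. Equation (8) holds with $s=\mathrm i$, $v=(1,-\mathrm i)^T$, and $\gamma=-\mathrm i\beta$. Taking real parts and scaling gives periodic solutions with

$$x(t)=\eta(\cos t,\sin t)^T\qquad\text{for every }\eta>0 .$$

Along them $\|x\|=\|z\|$. Since $\alpha\le0.303$ and $0<\beta<1$, we have $\|A\|=\sqrt{\alpha^2+\beta^2}<1.1$, and so

$$\|\nabla_xV_1\|=\|A^T(z+Ax)\|\le3\|z\|.$$

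Thus (7) holds, while (6) asks only for $a\le2/9$ and $b\le2$.

For part 2, choose $\alpha=1$, $\beta_1=\beta_2=2$, $v=(1,-1)^T$, and $\gamma=-2$. The left side of (8) equals $-1$ at $s=0$ and tends to $+\infty$ as $s\to+\infty$. It has a positive root, and every nonzero multiple of the corresponding solution is unbounded. ∎

*Remark 1:* The proof in [1] uses the inequality $\nabla_wV_1^Tr\le-\delta_{\min}(M)\|z\|^2$. In the games above it fails at $z=-Ax\ne0$, where $r=0$. The cause is that $V_1$ is centered at $\bar w$, whereas the fast layer moves toward the solution of the current subproblem.

Assumptions 1–3 do not even ensure that (5) has an equilibrium. The game $f_1=x_1$, $f_2=x_2^2$, $g_1=x_1^2$ has a GNE at the origin but no critical point.

The repair is to center the function at $w^*(y)$. Put $\tilde w=\operatorname{col}[\tilde z,\tilde\nu]=w-w^*(y)$, and let $\sigma=-G-B_gz^*\ge0$ be the slack in (3). With $r_z,r_\lambda$ denoting blocks of $r$, define on $Y\times K$

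$$\Gamma=-\Phi^Tr-\tfrac12\|r\|^2,\qquad V=\Gamma+\tfrac12\|\tilde w\|^2,\qquad D=\tilde z^TM\tilde z+r_z^TMr_z+\sigma^T\lambda .$$

*Lemma 1:* Let Assumptions 1 and 4 hold.

1. On each bounded subset of $Y\times K$, $\frac12\|\tilde w\|^2\le V\le CD$ for some constant $C$.
2. There is $k>0$, independent of $a,b$, with the following property. Along any solution of (5), while $(y,w)\in Y\times K$, the function $\sqrt V$ is locally Lipschitz in time, and almost everywhere

$$\dot V\le-D/a+2k(1+\sqrt V)\sqrt V\,\|\dot y\|. \tag{9}$$

*Proof:* The KKT conditions of (3) give

$$\Phi=T\tilde w+\operatorname{col}[0,\sigma,0],\qquad \sigma_j\lambda_j^*=0\ \text{ for all }j. \tag{10}$$

Completing the square gives

$$\Gamma=\tfrac12\|\Phi\|^2-\tfrac12\operatorname{dist}(w-\Phi,K)^2, \tag{11}$$

which is nonnegative because $w\in K$. By (10) and $\lambda+r_\lambda\ge0$,

$$\Gamma=-(T\tilde w)^Tr-\tfrac12\|r\|^2-\sigma^Tr_\lambda\le\tfrac12\|T\tilde w\|^2+\sigma^T\lambda .$$

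For part 1 it remains to bound $\|\tilde\nu\|^2$ by a multiple of $D$. By Assumption 4, the linear map $\xi\mapsto(B^T\xi,(\sigma_j\xi_j)_j)$ is injective, where $j$ runs over the inequalities. It is continuous in $y$, hence uniformly bounded below on $Y$. Its value at $\tilde\nu$ is $(-r_z-M\tilde z,(\sigma_j\lambda_j)_j)$. Therefore, for some constant $C'$,

$$\|\tilde\nu\|^2\le C'\big(\|r_z+M\tilde z\|^2+(\sigma^T\lambda)^2\big).$$

On bounded sets the right side is at most a multiple of $D$.

For part 2, differentiate (11) using (1), obtaining $\dot\Gamma=(\Phi+r)^T\dot w-r^T\dot\Phi$. Since $\dot w=r/a$ and $\dot\Phi=T\dot w+(\partial_y\Phi)\dot y$, almost everywhere

$$\dot V=\frac{(\Phi+r)^T(r+\tilde w)-\Phi^T\tilde w-r^TTr}{a}-r^T(\partial_y\Phi)\dot y-\tilde w^T\frac{d}{dt}w^*(y). \tag{12}$$

The first product in the numerator is nonpositive, by (1) with $u=w-\Phi$ and $v=w^*$. The other two terms sum to $-D$, by (10) and the form of $T$.

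Next, $r(y,w^*)=0$ gives $\|r\|\le(2+\|T\|)\|\tilde w\|$. Also, $\|\partial_y\Phi\|$ is at most a fixed multiple of $1+\|\tilde w\|$, and $w^*$ is Lipschitz. Together with $\|\tilde w\|\le\sqrt{2V}$, these bounds give (9).

Finally, every term of (12) contains a factor $r$ or $\tilde w$, so $|\dot V|\le\text{const}\cdot\sqrt V$ on compact time intervals. Thus $\sqrt{V+\eta}$ is Lipschitz there uniformly in $\eta>0$, and so is $\sqrt V$. ∎

*Theorem 2:* Let Assumptions 1, 2, 4, and 5 hold. Let $S$ be a compact set of states with $x\in\Omega$, $\|e\|<R$, and $\lambda\ge0$. There is $\tau^*>0$ such that, whenever

$$\epsilon_2/\epsilon_1\le\tau^*\qquad\text{and}\qquad\epsilon_3/\epsilon_1\le\tau^*,$$

every solution of (5) starting in $S$ is bounded and converges to the set of equilibria. If only finitely many critical points have $x\in\overline\Omega$, each such solution converges to one equilibrium.

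*Proof:* Put $\kappa=2k\|Q\|/q$ and

$$\rho=\log(1+\sqrt V)+\kappa\|e\|,\qquad U=W(x)+\theta\rho^2,$$

where $\theta>0$ is small enough that $U<0$ on $S$. Since $V\ge\frac12\|\tilde w\|^2$, the set

$$\Sigma=\{(x,w,y):\ x\in\overline\Omega,\ \|e\|\le R,\ w\in K,\ U\le0\}$$

is compact. Neither $\Sigma$ nor the positive constants $c_0,\dots,c_4$ below depend on $a,b$. Put $\tau=\max\{a,b\}$.

While the solution lies in $\Sigma$, Lemma 1 and $\dot e=-Qe/b-1_N\otimes z$ give, almost everywhere,

$$\frac d{dt}\log(1+\sqrt V)\le-\frac{c_0}a\log(1+\sqrt V)+\frac{k\|Q\|}b\|e\|,$$

$$\frac d{dt}\|e\|\le-\frac qb\|e\|+\sqrt N\|z\| .$$

The first line uses $D\ge V/C$, the boundedness of $V$ on $\Sigma$, and $\log(1+\sqrt V)\le\sqrt V$. Both lines also hold where $V=0$ or $e=0$, since a nonnegative function has zero derivative at any zero where it is differentiable. By the choice of $\kappa$, they combine to give

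$$\dot\rho\le-\frac{c_1}\tau\rho+\kappa\sqrt N\|z\|,\qquad c_1=\min\{c_0,q/2\}. \tag{13}$$

Because $V$ is bounded on $\Sigma$ and $w^*$ is Lipschitz,

$$\|z-d(x)\|\le\|\tilde z\|+\|z^*(y)-z^*(1_N\otimes x)\|\le c_2\rho. \tag{14}$$

Put $c_3=lc_2+2\theta\kappa\sqrt N$, $c_4=2\theta\kappa\sqrt Nc_2$, and $\tau^*=4\theta c_1/(1+c_3^2+2c_4)$. For $\tau\le\tau^*$, inequalities (4), (13), and (14) yield

$$\dot U\le-\|d\|^2+c_3\|d\|\rho+\Big(c_4-\frac{2\theta c_1}\tau\Big)\rho^2\le-\tfrac12\big(\|d\|^2+\rho^2\big). \tag{15}$$

Decrease $\tau^*$, if necessary, so that $\tau^*\sqrt N\max_\Sigma\|z\|<qR$. The inequality for $\|e\|$ then keeps $\|e\|<R$. By (15), $W\le U\le U(0)<0$, so the solution reaches neither $x\in\partial\Omega$ nor $U=0$. It therefore stays in $\Sigma$ for all time.

Now (15) shows that $\|d\|^2+\rho^2$ is integrable on $[0,\infty)$. It is uniformly continuous in time, because the solution has bounded velocity in the compact set $\Sigma$. Hence it tends to zero. At every limit point, $e=0$, $w=w^*(y)$, and $z=d(x)=0$, so that point is an equilibrium. The limit set of a bounded solution is connected, which proves the last assertion. ∎

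*Remark 2:* The logarithm cancels the factor $1+\sqrt V$ in (9), so $\kappa$ can be fixed before any bound on the solution is known. Evaluating $V$ at $y$ keeps the estimation error from being multiplied by $1/a$. As a result, Theorem 2 needs no relation between $\epsilon_2$ and $\epsilon_3$. It also needs neither convexity nor strict complementarity.

Near a nondegenerate critical point, Assumption 5 follows from an eigenvalue condition. That condition is sharp apart from eigenvalues on the imaginary axis.

*Corollary 1:* Let Assumptions 1 and 2 hold. Let $(\bar x,\bar\lambda,\bar\mu)$ be a critical point whose active constraint gradients are linearly independent, with $\bar\lambda_j>0$ for every active inequality. Then $d$ is smooth near $\bar x$. Denote its Jacobian at $\bar x$ by $J$.

1. If all eigenvalues of $J$ have negative real part, the corresponding equilibrium has a fixed neighborhood from which every solution with $\lambda(0)\ge0$ converges to it, for all sufficiently small $a,b$.
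2. If an eigenvalue of $J$ has positive real part, the equilibrium is unstable for all sufficiently small $a,b$.

*Proof:* By strict complementarity, $r$ is smooth near the equilibrium. Suppose $(\partial_wr)\operatorname{col}[\zeta,\xi]=0$ at the equilibrium. Then $\xi$ vanishes on inactive constraints, $B\zeta$ vanishes on active ones, and $M\zeta+B^T\xi=0$. Multiplying by $\zeta^T$ gives $\zeta=0$, and independence gives $\xi=0$. By the implicit function theorem, $w^*$ exists and is smooth nearby, with the same active set. Assumption 4 thus holds for small $\Omega\ni\bar x$ and small $R$.

For part 1, let $\Pi$ be the positive definite solution of $J^T\Pi+\Pi J=-I_N$, and put $W_0=(x-\bar x)^T\Pi(x-\bar x)$. Near $\bar x$, we have $\nabla W_0^Td\le-\frac12\|x-\bar x\|^2$. Since $J$ is invertible, $\|d\|$ is bounded above and below there by positive multiples of $\|x-\bar x\|$. For small $\omega>0$, a large multiple of $W_0-\omega$ satisfies Assumption 5 on $\Omega=\{W_0<\omega\}$, and $\bar x$ is the only zero of $d$ in $\overline\Omega$. Theorem 2 now applies.

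For part 2, let $E$ extract the $z$-block of $w$. Eliminating $w$ and $y$ from the linearization of (5) shows that $s$ is an eigenvalue whenever $\det(sI_N-\Psi(s))=0$, where

$$\Psi(s)=E(asI-\partial_wr)^{-1}(\partial_yr)(bsI+Q)^{-1}Q(1_N\otimes I_N).$$

As $a,b\to0$, this function is analytic on any fixed disk and converges uniformly there to $-E(\partial_wr)^{-1}(\partial_yr)(1_N\otimes I_N)=J$. By Rouché's theorem, the linearization has an eigenvalue with positive real part for all small $a,b$. ∎

**An example:** Take two connected players, $M=10I_2$, and

$$f_i=\tfrac12x_i^2+2\cos(x_1-x_2),\qquad g_i=-x_i .$$

Each cost is nonconvex in its owner's action. Assumption 4 holds for every $\Omega$ and $R$. Moreover, $\nabla f=\nabla\varphi$ for $\varphi=\frac12\|x\|^2+2\cos(x_1-x_2)$, with $\|\nabla^2\varphi\|\le5$, and $d=(x-\nabla\varphi/10)^+-x$.

A merit function is supplied by the forward–backward envelope of [10],

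$$W_0=\varphi+\nabla\varphi^Td+5\|d\|^2=\varphi-\tfrac1{20}\|\nabla\varphi\|^2+5\operatorname{dist}(x-\nabla\varphi/10,\mathbb R_+^2)^2 .$$

By (1), $\nabla W_0=-(10I_2-\nabla^2\varphi)d$, so (4) holds everywhere with $l=15$. Taylor's inequality gives $W_0\ge\varphi(x+d)+\frac52\|d\|^2$, so the sublevel sets of $W_0$ are bounded. Assumption 5 therefore holds with $W=W_0-\omega$ and $\Omega=\{W_0<\omega\}$ for arbitrarily large $\omega$.

With $u=x_1-x_2$, conditions (2) give $x_1=(2\sin u)^+$ and $x_2=(-2\sin u)^+$. Hence $u=2\sin u$, and there are exactly three critical points. Strict complementarity fails at the one with $x=0$. By Theorem 2, for any compact set of initial states with $\lambda\ge0$ and all sufficiently small $a,b$, every solution from that set converges to one of the three equilibria.

**Conclusion:** Smoothness, connectivity, and the existence of a GNE do not make the MAS of [1] converge, whatever the time constants. Under a constraint qualification and a merit function for the exact SQP direction, it does converge to its equilibrium set from the initial states in Theorem 2, provided both timescale ratios are small. The threshold depends on the game, the graph, $M$, and the initial set, and it replaces the published condition (6).
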